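# Sharp Transfer Guarantees for Environment Shaping using State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who knows a state abstraction and a good abstract policy can replace a difficult reinforcement learning (RL) task by a simpler training environment. This is useful only if policies that do well in training also do well in the original task. Kamalaruban, Devidze, Cevher and Singla (2020) state that their construction inflates the training error by at most $H/\delta$, where $H=1/(1-\gamma)$, rewards lie in $[0,1]$, and $\delta\le1$ is an action gap. We show that the true worst-case factor for that construction is $H^2/\delta$. Under the same assumptions, we give a construction with factor $1+\gamma\Delta\le H$, where $\Delta$ is the largest cost of one mistake in the most forgiving abstract state. This factor is exactly optimal for every value of $\Delta$, and it is horizon-free for approximately $Q^*$-irrelevant abstractions. Our family of environments is also optimal on each individual instance: exactly as the training error vanishes, and within $1+\gamma$ in general. Finally, we determine the optimal factor up to absolute constants when the dynamics must be partly preserved, and when the agent is near-optimal only on average.

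## 1 Introduction

Sparse feedback and large state spaces make RL expensive, and domain knowledge is often used to build a better training task. Potential-based shaping [2] changes the rewards while preserving the suboptimality of every policy, and state abstractions are a natural source of potentials [3, 4]. However, it leaves the transition dynamics as complicated as before.

Kamalaruban et al. [1] proposed to compress the dynamics as well. Given an abstraction $\phi$ and an abstract policy $\pi_\phi$ that is $\epsilon_{V^*}$-near optimal, they use policy teaching methods [5, 6] to build an abstract MDP in which $\pi_\phi$ has action gap $\delta$. They lift this MDP by drawing the next state uniformly within its abstract state. Their main theorem states that an $\epsilon_{\rm opt}$-near optimal policy of the lifted MDP loses at most
$$
\epsilon_{V^*}+\frac{H}{\delta}\,\epsilon_{\rm opt}\tag{1}
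$$
in the original MDP. Later work designs informative rewards through abstractions, with a guarantee for the induced optimal policies [7], or maximizes action gaps with the dynamics fixed [8]. To our knowledge, the best possible coefficient of $\epsilon_{\rm opt}$ has not been determined.

This paper determines it. Our results are as follows.

**I.** The bound (1) is false for the construction of [1] (Proposition 1). A different construction achieves the coefficient $1+\gamma\Delta$, which never exceeds the one stated in (1) and cannot be improved (Theorem 1).

**II.** For every instance, we give a formula for the best coefficient as $\epsilon_{\rm opt}\to0$. Over all accuracies, one of $|\mathcal X_\phi|$ explicit environments is within a factor $1+\gamma$ of the best (Theorem 2).

**III.** If a fraction $\rho$ of the abstract dynamics must be kept, the optimal worst-case coefficient is $\Theta(H+\rho^2H^2)$ (Theorem 3). We also give matching bounds for small modifications under approximate model irrelevance (Theorem 4). If errors are measured from the initial distribution only, the optimal worst-case coefficient is $\Theta(1+H/|\mathcal X_\phi|)$ (Theorem 5).

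Several ingredients come from earlier work. Rewarding agreement with an expert is analysed in [9]. Sending unwanted actions to an *added* absorbing state is used in offline and safe RL [10, 11], and Wagener et al. [11] obtain coefficient one in this way. Their surrogate enlarges the state space and does not compress the dynamics, so it lies outside the framework of [1]. The $H^2$ compounding of errors is due to Ross and Bagnell [12]. Ross et al. [13] reduce it when mistakes are cheap in every state, whereas we need cheap mistakes in only one abstract state. A saturating error bound like the function $q$ below appears in the tight simulation lemma of [14].

## 2 Problem Statement

**Setup.** Let $M=(\mathcal S,\mathcal A,T,R,\mu_0,\gamma)$ be an MDP with $\gamma\in(0,1)$ and $2\le|\mathcal A|<\infty$, and put $H=1/(1-\gamma)$. The state space is finite or standard Borel, and all maps are measurable. As in [1], policies are stationary and may be randomized. A policy $\pi$ is *$\epsilon$-near optimal* in an MDP $N$ if $\sup_s(V_N^*-V_N^\pi)(s)\le\epsilon$.

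Original and shaped rewards lie in $[0,1]$. Without such a normalization, scaling the shaped rewards would make any coefficient small. It does not affect the comparison with (1), since $\epsilon_{\rm opt}/\delta$ is invariant under positive affine changes of the shaped rewards.

We are given a surjection $\phi:\mathcal S\to\mathcal X_\phi$ onto a finite set, with *cells* $\mathcal S_x=\phi^{-1}(x)$, and a map $\pi_\phi:\mathcal X_\phi\to\mathcal A$. The *target policy* $\pi^\circ=\pi_\phi\circ\phi$ is assumed to be $\epsilon_{V^*}$-near optimal in $M$. This is the prior knowledge assumed in [1].

For an MDP $N$ on $\mathcal S$ and a policy $\pi$, define
$$
e_N^\pi=V_N^{\pi^\circ}-V_N^\pi,\qquad E_N(\pi)=\sup_s e_N^\pi(s),
$$
$$
g_N(s,a)=V_N^{\pi^\circ}(s)-Q_N^{\pi^\circ}(s,a),\qquad g_N(s)=\max_a g_N(s,a)\in[0,H].
$$
We call $g_N(s,a)$ the *gap* of $a$ at $s$. The policy $\pi^\circ$ is optimal in $N$ exactly when all gaps are nonnegative. We write $p(s)=1-\pi(\pi^\circ(s)\mid s)$ for the probability that $\pi$ deviates at $s$. We will use the continuous increasing function
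$$
q(p)=\frac{p}{1-\gamma+\gamma p},\qquad \tfrac12\min\{1,Hp\}\le q(p)\le\min\{1,Hp\}.\tag{2}
$$

**Objective.** We optimize over all environments for which the abstraction is exact [15] and the target policy is optimal.

**Definition 1.** An MDP $N=(\mathcal S,\mathcal A,\overline T,\overline R,\overline\mu_0,\gamma)$ is *admissible* if $\pi^\circ$ is optimal in $N$ and there is an abstract MDP $M_\phi$, with kernel $T_\phi$ and rewards $R_\phi\in[0,1]$, such that
$$
\overline R(s,a)=R_\phi(\phi(s),a),\qquad \overline T(\mathcal S_{x'}\mid s,a)=T_\phi(x'\mid\phi(s),a).
$$
Its *transfer constant* $c(N)$ is the least $c\ge0$ such that $E_M(\pi)\le c\,E_N(\pi)$ for all $\pi$, or $\infty$ if there is none.

The environments of [1, Section 3.3] are admissible after normalization. Every $\epsilon_{\rm opt}$-near optimal policy of an admissible $N$ satisfies
$$
\sup_s\,(V_M^*-V_M^\pi)(s)\le\epsilon_{V^*}+c(N)\,\epsilon_{\rm opt}.\tag{3}
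$$
The first term is needed because $\pi^\circ$ itself is optimal in $N$. When $\epsilon_{V^*}=0$, the number $c(N)$ is exactly the best coefficient in (3). All our worst-case lower bounds use instances with $\epsilon_{V^*}=0$.

## 3 Our Approach

Section 3.1 explains what limits the earlier construction. Sections 3.2 and 3.3 build the new environment and prove its optimality. The auxiliary lemmas are in Appendix A.

### 3.1 High-level Ideas

Uniform lifting makes the agent leave a state immediately. A mistake that is repeated $H$ times in $M$ may therefore be charged only once in training.

**Proposition 1.** *If $N$ is admissible and every non-target action has gap at least $\delta>0$, then $c(N)\le H^2/\delta$. For every $n\ge2$, there is an $n$-state instance on which the construction of [1] with gap $\delta$ has transfer constant at least $H^2/(\delta(1+\gamma H/n))$.*

*Proof.* Lemma 1(a) gives $e_N^\pi(s)\ge\delta p(s)$. Lemma 2 with $C=\emptyset$ then gives $E_M(\pi)\le H^2\sup_sp(s)\le H^2E_N(\pi)/\delta$.

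For the second claim, take $\mathcal S=\{1,\dots,n\}$, $\mathcal A=\{0,1\}$, one cell, and $\pi_\phi=1$. In state 1, action 1 pays 1 and stays, while action 0 pays 0 and moves to state 2. All other states are absorbing and pay 0, so $\epsilon_{V^*}=0$. The lifted environment $N$ has uniform transitions, and action 1 pays $\delta$ more than action 0. A policy that deviates with probability $p$ at state 1, and nowhere else, has
$$
E_N(\pi)=\delta p(1+\gamma H/n),\qquad E_M(\pi)=Hq(p).
$$
Let $p\to0$. ∎

For $\gamma=0.9$, $n=9$ and $p=0.01$, the bound (1) equals $0.2$, while the actual loss exceeds $0.91$. The missing factor $H$ originates in Lemma 2 of [1].

Our construction rests on two ideas. First, the lifted dynamics keep the agent at its current state, so repeated mistakes are charged repeatedly. Second, one cell is given a low value, and mistakes elsewhere lead to that cell. Every admissible environment has a cell whose gaps are at most 1 (Lemma 3), but all other cells can have gaps of order $H$. The exceptional cell should be one where mistakes in $M$ are cheap, which leads to
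$$
\Delta_x=\sup_{s\in\mathcal S_x}g_M(s),\qquad \Delta=\min_{x\in\mathcal X_\phi}\Delta_x\in[0,H].
$$

### 3.2 Construction of $M_\phi$

Choose an *anchor* $z\in\mathcal X_\phi$ and a *level* $r\in[0,1]$. The abstract MDP is deterministic:

| State | Action | Reward | Next state |
|---|---|---|---|
| $x\ne z$ | $\pi_\phi(x)$ | $1$ | $x$ |
| $x\ne z$ | any other | $0$ | $z$ |
| $z$ | $\pi_\phi(z)$ | $r$ | $z$ |
| $z$ | any other | $0$ | $z$ |

The value of $\pi_\phi$ is $Hr$ at $z$ and $H$ elsewhere. Every non-target action at $x$ has gap
$$
w_{z,r}(x)=\begin{cases}r,&x=z,\\ H(1-\gamma r),&x\ne z.\end{cases}
$$
Thus $\pi_\phi$ is optimal, and uniquely so if $r>0$. We also write $w_{z,r}(s)$ for $w_{z,r}(\phi(s))$.

### 3.3 Construction of $\overline M$

Fix a state $s_z\in\mathcal S_z$. The environment $\overline M_{z,r}$ uses the rewards above. When the abstract state does not change, the ground state does not change either. Otherwise the agent moves to $s_z$. The initial distribution is arbitrary. This environment is admissible.

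**Theorem 1.** *Let $z\in\mathcal X_\phi$, $D\in[\Delta_z,H]$ and $r=D/(1+\gamma D)$. Then $c(\overline M_{z,r})\le1+\gamma D$. In particular, for $D=\Delta_z=\Delta$, every $\epsilon_{\rm opt}$-near optimal policy $\pi$ of $\overline M_{z,r}$ satisfies*
$$
\boxed{\;\sup_s\,(V_M^*-V_M^\pi)(s)\le\epsilon_{V^*}+(1+\gamma\Delta)\,\epsilon_{\rm opt}.\;}
$$
*Conversely, for every $\gamma$, every $D\in[0,H]$ and every $|\mathcal X_\phi|\ge2$, there is a finite instance with $\Delta=D$ and $\epsilon_{V^*}=0$ on which every admissible $N$ has $c(N)\ge1+\gamma D$.*

Lemma 3 shows that $\delta\le1$ in (1). Hence $1+\gamma\Delta\le1+\gamma H=H\le H/\delta$ on every instance.

*Proof.* Since $D\le H$, we have $r\le1$. Fix $\pi$, and let $p_0$ and $p_1$ be the suprema of $p$ on $\mathcal S_z$ and on its complement, with $\sup\emptyset=0$. Write $e=e^\pi_{\overline M_{z,r}}$.

States in $\mathcal S_z$ are absorbing, so $e(s)=Hr\,p(s)$ there. For $s\notin\mathcal S_z$, Lemma 1(a) gives
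$$
e(s)=p(s)\bigl[H(1-\gamma r)+\gamma e(s_z)\bigr]+\gamma(1-p(s))\,e(s),
$$
and hence $e(s)\ge H(1-\gamma r)\,q(p(s))$. For any level $r$, therefore,
$$
E_{\overline M_{z,r}}(\pi)\ge H\max\{r\,p_0,\ (1-\gamma r)\,q(p_1)\}.\tag{4}
$$
Our choice of $r$ has $1-\gamma r=1/(1+\gamma D)$. Lemma 2 with $C=\mathcal S_z$ now yields
$$
E_M(\pi)\le H\max\{Dp_0,\ q(p_1)\}\le(1+\gamma D)\,E_{\overline M_{z,r}}(\pi).\tag{5}
$$
Together with (3), this proves the upper bound.

For the converse, let $\mathcal A=\{0,1\}$ and $\pi_\phi\equiv1$. Each cell $x$ contains a state $h_x$, and one cell $z$ also contains an absorbing state $\bot$ with zero reward. At $h_x$, action 0 pays 0 and moves to $\bot$. Action 1 stays at $h_x$, and pays $D/H$ if $x=z$ and 1 otherwise. Then $\pi^\circ$ is optimal, $\Delta_z=D$, and $\Delta_x=H$ for $x\ne z$.

Let $N$ be admissible with $c=c(N)<\infty$. A policy that deviates with probability $p$ at $h_x$ only has $E_M(\pi)=V_M^*(h_x)\,q(p)$ and $E_N(\pi)\le Hp\,g_N(h_x)$. Letting $p\to0$ gives
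$$
c\,g_N(h_x)\ge V_M^*(h_x)\quad\text{for all }x.
$$
By Lemma 3, $g_N\le w_{z',r'}$ for some $z'$ and $r'\in[0,1]$. If $z'\ne z$, taking $x=z'$ gives $c\ge H\ge1+\gamma D$. If $z'=z$, taking $x=z$ gives $cr'\ge D$, and any other $x$ gives $c(1-\gamma r')\ge1$. Hence $c\ge1+\gamma cr'\ge1+\gamma D$. ∎

The same family is optimal on each instance separately. Define the *local transfer constant*
$$
c_{\rm loc}(N)=\limsup_{\epsilon\downarrow0}\ \frac1\epsilon\sup\{E_M(\pi):E_N(\pi)\le\epsilon\}.
$$
Let $d_s^M=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t\in\cdot\mid s_0=s)$ be the occupancy measure of $\pi^\circ$ in $M$. For $r>0$, put
$$
\Psi(z,r)=\sup_s\ \mathbb E_{s'\sim d_s^M}\!\left[\frac{g_M(s')}{w_{z,r}(s')}\right].
$$
This function is convex in $r$.

**Theorem 2.** *The following hold for every $(M,\phi,\pi_\phi)$, with $N$ ranging over all admissible environments.*

*(i) For $r>0$ we have $c_{\rm loc}(\overline M_{z,r})=\Psi(z,r)$, and*
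$$
\inf_N c_{\rm loc}(N)=\min_z\inf_{0<r\le1}\Psi(z,r).
$$

*(ii) With $r_*=1/(1+\gamma)$, we have $\min_z c(\overline M_{z,r_*})\le(1+\gamma)\inf_Nc(N)$.*

*Proof.* (i) Suppose that $N$ is admissible and $g_N\le\kappa w_{z,r}$ for some $\kappa,r>0$. For small $\epsilon$, consider the policy that plays an action maximizing $g_M(s,\cdot)$ with probability $\epsilon/(\kappa Hw_{z,r}(s))$, and plays $\pi^\circ(s)$ otherwise. Lemma 1(a) gives $E_N(\pi)\le\epsilon$, and Lemma 4 gives $E_M(\pi)=\epsilon\Psi(z,r)/\kappa+O(\epsilon^2)$. Thus $c_{\rm loc}(N)\ge\Psi(z,r)/\kappa$.

If the level supplied by Lemma 3 is positive, this applies with $\kappa=1$. If that level is zero, it applies for every $r\in(0,1]$ with $\kappa=1/(1-\gamma r)$, and we let $r\to0$. In both cases $c_{\rm loc}(N)\ge\min_z\inf_r\Psi(z,r)$. The same argument gives $c_{\rm loc}(\overline M_{z,r})\ge\Psi(z,r)$.

Conversely, suppose $E_{\overline M_{z,r}}(\pi)\le\epsilon$. By (4) and the identity $p=q(p)/(H(1-\gamma q(p)))$,
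$$
p(s)\le(1+O(\epsilon))\,\frac{\epsilon}{Hw_{z,r}(s)}\quad\text{uniformly in }s.
$$
Lemma 4 then gives $E_M(\pi)\le\epsilon\Psi(z,r)+O(\epsilon^2)$.

(ii) By Lemma 3, an admissible $N$ has $g_N\le1$ on some cell $\mathcal S_z$. Apply (5) with $N$ in place of $M$ and $D=1$. This gives $E_N(\pi)\le(1+\gamma)E_{\overline M_{z,r_*}}(\pi)$ for every $\pi$, so $c(\overline M_{z,r_*})\le(1+\gamma)c(N)$. ∎

## 4 Practical Considerations

We now discuss the choice of parameters, the ease of learning, and restrictions on the teacher or the agent. Theorems 3–5 are proved in Appendix A.

**Choosing the Anchor.** Taking $r=1$ and any anchor requires no knowledge beyond $(\phi,\pi_\phi)$, and gives the constant $H$. If one cell consists of terminal states, then $\Delta=0$ and the constant is 1.

More generally, suppose $V_M^{\pi^\circ}$ varies by at most $\omega$ within each cell. Let $m=\inf_sV_M^{\pi^\circ}(s)$, and choose a cell on which the infimum is also $m$. On that cell,
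$$
g_M(s)\le V_M^{\pi^\circ}(s)-\gamma m\le\omega+(1-\gamma)m\le\omega+1 .
$$
If $Q_M^*$ is uniformly within $\epsilon_{Q^*}$ of a function of $(\phi(s),a)$, which is approximate $Q^*$-irrelevance [16], we may take $\omega=2\epsilon_{Q^*}+\epsilon_{V^*}$. Theorem 1 then gives the horizon-free constant
$$
1+\gamma\Delta\le2+2\epsilon_{Q^*}+\epsilon_{V^*}.
$$

**Learning in the Shaped Environment.** The smaller constant does not come from a hard policy optimization problem.

**Proposition 2.** *In $\overline M_{z,r}$, every policy $\pi$ satisfies $Q^\pi(s,\pi^\circ(s))-Q^\pi(s,a)\ge\min\{r,1-\gamma r\}$ for all $s$ and all $a\ne\pi^\circ(s)$.*

*Proof.* On $\mathcal S_z$ the difference is $r$. Elsewhere, let $y=Q^\pi(s,a)=\gamma V^\pi(s_z)\le\gamma Hr$. The Bellman equation gives $V^\pi(s)=(1-q(p(s)))H+q(p(s))\,y\ge y$. The difference is therefore $1+\gamma V^\pi(s)-y\ge1-(1-\gamma)y\ge1-\gamma r$. ∎

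For $r=r_*$ this margin exceeds $1/2$, so one policy improvement step from any policy returns $\pi^\circ$. Consider also the natural policy gradient update $\pi_{k+1}\propto\pi_k\exp(\widehat Q_k)$ [17], started from the uniform policy, with $\|\widehat Q_k-Q^{\pi_k}\|_\infty\le1/8$. Each step increases the log-odds of the target action against every other action by at least $1/4$. By Lemma 2, $E_M(\pi_k)\le H^2|\mathcal A|e^{-k/4}$.

**Keeping Part of the Abstract Dynamics.** The pipeline of [1] also aims to keep $M_\phi$ close to a projection of $M$. The next theorem quantifies the price of this requirement. For finite $\mathcal S$, the least-squares projection is the cell average
$$
\widetilde T(x'\mid x,a)=\frac1{|\mathcal S_x|}\sum_{s\in\mathcal S_x}T(\mathcal S_{x'}\mid s,a).
$$
For two kernels, ${\rm TV}$ denotes the supremum of the total variation distances between corresponding rows. It takes values in $[0,1]$.

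**Theorem 3.** *Let $\rho\in(0,1]$. Every finite instance has an admissible $N$ with ${\rm TV}(T_\phi,\widetilde T)\le1-\rho$ and*
$$
c(N)\le252\,(H+\rho^2H^2).
$$
*For every $\gamma$ and $\rho$, there is a finite instance with $\epsilon_{V^*}=0$ on which every admissible $N$ with ${\rm TV}(T_\phi,\widetilde T)\le1-\rho$ has $c(N)\ge\max\{H,\rho^2H^2/144\}$.*

A guarantee linear in $H$ is therefore possible on all instances exactly when the retained fraction is $O(\sqrt{1-\gamma})$.

**Small Modifications of the Original Environment.** Let $\epsilon_R,\epsilon_T\in[0,1]$. Call $\phi$ *$(\epsilon_R,\epsilon_T)$-model irrelevant* if, for each action, any two states in one cell have rewards within $\epsilon_R$ and next-cell distributions within total variation $\epsilon_T$. (Total variation is half the $\ell_1$ distance used in [1].) Put
$$
K=\min\{H,\ \epsilon_RH+\gamma\epsilon_TH^2\},\qquad\lambda=\epsilon_{V^*}+2K.
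$$

**Theorem 4.** *If $\phi$ is $(\epsilon_R,\epsilon_T)$-model irrelevant, there is an admissible $N$ with ${\rm TV}(\overline T,T)\le\epsilon_T$, $\|\overline R-R\|_\infty\le\epsilon_R+\lambda/(1+\lambda)$, and*
$$
c(N)\le(1+\gamma\epsilon_TH)(1+\epsilon_{V^*}+2K).
$$
*For all $\gamma,\epsilon_R,\epsilon_T$ and $\rho\in(0,1]$, there is such an instance with $\epsilon_{V^*}=0$ on which every admissible $N$ with ${\rm TV}(\overline T,T)\le1-\rho$ has*
$$
c(N)\ge\frac{\rho^2}{144}(1+\gamma\epsilon_TH)(1+K).
$$

As the abstraction errors vanish, so does the modification, and the upper bound tends to 1. For $\epsilon_{V^*}=0$ and $\epsilon_T\le1/2$, the bound is optimal up to an absolute constant. This remains true against teachers who may replace all rewards and half of the transition mass.

**Agents that are Near-optimal on Average.** Many algorithms guarantee a good return only from the initial distribution. Such a guarantee also transfers, with no further assumption on $\phi$.

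**Theorem 5.** *Let $X=|\mathcal X_\phi|\ge2$. There is an admissible $N$, with initial distribution $\overline\mu_0$, such that $\mathbb E_{\overline\mu_0}[V_N^*-V_N^\pi]\le\epsilon_{\rm opt}$ implies*
$$
\mathbb E_{\mu_0}[V_M^*-V_M^\pi]\le\epsilon_{V^*}+\max\{8,\ 4H/X\}\,\epsilon_{\rm opt}.
$$
*For every $\gamma$ and $X\ge2$, there is an instance with $\epsilon_{V^*}=0$ on which no admissible environment achieves a coefficient below $\max\{1,H/X\}$.*

## 5 Conclusions

We corrected the transfer guarantee for abstraction-based environment shaping and replaced it with the optimal constant $1+\gamma\Delta$. We also characterized the best local constant on each instance, and the worst-case price of preserving the dynamics. The lower bounds concern admissible environments, which keep the state space and the discount factor of $M$. The numerical constants in Theorems 3–5 have not been optimized, and we have not evaluated the constructions experimentally.

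## References

[1] P. Kamalaruban, R. Devidze, V. Cevher, A. Singla. Environment shaping in reinforcement learning using state abstraction. arXiv:2006.13160, 2020.

[2] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. ICML, 1999.

[3] R. Cipollone, G. De Giacomo, M. Favorito, L. Iocchi, F. Patrizi. Exploiting multiple abstractions in episodic RL via reward shaping. AAAI, 2023.

[4] G. Canonaco et al. On the sample efficiency of abstractions and potential-based reward shaping in reinforcement learning. arXiv:2404.07826, 2024.

[5] Y. Ma, X. Zhang, W. Sun, X. Zhu. Policy poisoning in batch reinforcement learning and control. NeurIPS, 2019.

[6] A. Rakhsha, G. Radanovic, R. Devidze, X. Zhu, A. Singla. Policy teaching via environment poisoning: training-time adversarial attacks against reinforcement learning. ICML, 2020.

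[7] R. Devidze, G. Radanovic, P. Kamalaruban, A. Singla. Explicable reward design for reinforcement learning agents. NeurIPS, 2021.

[8] H. Sowerby, Z. Zhou, M. Littman. Designing rewards for fast learning. arXiv:2205.15400, 2022.

[9] K. Ciosek. Imitation learning by reinforcement learning. ICLR, 2022.

[10] R. Kidambi, A. Rajeswaran, P. Netrapalli, T. Joachims. MOReL: model-based offline reinforcement learning. NeurIPS, 2020.

[11] N. Wagener, B. Boots, C.-A. Cheng. Safe reinforcement learning using advantage-based intervention. ICML, 2021.

[12] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

[13] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.

[14] S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

[15] L. Li, T. Walsh, M. Littman. Towards a unified theory of state abstraction for MDPs. ISAIM, 2006.

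[16] D. Abel, D. Hershkowitz, M. Littman. Near optimal behavior via approximate state abstraction. ICML, 2016.

[17] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. JMLR, 2021.

[18] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

## A Auxiliary Lemmas

In Lemmas 1, 2 and 4, $N$ is any MDP on $\mathcal S$ with rewards in $[0,1]$. Let $P_N^\pi$ be the state transition operator of $\pi$, let $g_N^\pi(s)=\sum_a\pi(a\mid s)g_N(s,a)$, and let $d_s^N$ be the occupancy measure of $\pi^\circ$ in $N$.

**Lemma 1** (performance difference lemma [18]). *For every $\pi$:*

*(a) $e_N^\pi=g_N^\pi+\gamma P_N^\pi e_N^\pi=(I-\gamma P_N^\pi)^{-1}g_N^\pi$.*

*(b) $e_N^\pi(s)=H\,\mathbb E_{s'\sim d_s^N}[Q_N^\pi(s',\pi^\circ(s'))-V_N^\pi(s')]$.*

**Lemma 2.** *Let $D\ge0$, and suppose $g_N\le D$ on $C\subseteq\mathcal S$. Let $p_0$ and $p_1$ be the suprema of $p$ on $C$ and on its complement, with $\sup\emptyset=0$. Then $E_N(\pi)\le H\max\{Dp_0,q(p_1)\}$.*

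*Proof.* We may assume that $E=E_N(\pi)$ is positive. On $C$, Lemma 1(a) gives $e_N^\pi\le Dp_0+\gamma E$. Outside $C$, write
$$
e_N^\pi(s)=\sum_a\pi(a\mid s)\bigl[V_N^{\pi^\circ}(s)-Q_N^\pi(s,a)\bigr].
$$
The bracket is at most $\gamma E$ for the target action and at most $H$ for the others. Since $\gamma E\le H$, we get $e_N^\pi(s)\le p_1H+(1-p_1)\gamma E$. Taking suprema, either $E\le Dp_0+\gamma E$ or $E\le p_1H+(1-p_1)\gamma E$. Solving for $E$ proves the claim. ∎

**Lemma 3.** *For every admissible $N$, there are $z\in\mathcal X_\phi$ and $r\in[0,1]$ such that $g_N\le w_{z,r}$.*

*Proof.* We have $V_N^{\pi^\circ}=v\circ\phi$, where $v\in[0,H]$ is the value of $\pi_\phi$ in $M_\phi$. Let $z$ minimize $v$, and put $r=(1-\gamma)v(z)$. Rewards are nonnegative, so
$$
g_N(s)\le v(\phi(s))-\gamma v(z).\tag{6}
$$
The right side equals $r$ on $\mathcal S_z$, and is at most $H(1-\gamma r)$ elsewhere. ∎

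**Lemma 4.** *If $\sup_sp(s)\le\eta$, then $\bigl|e_N^\pi(s)-H\,\mathbb E_{d_s^N}[g_N^\pi]\bigr|\le2H^3\eta^2$ for all $s$.*

*Proof.* In the supremum norm, $\|g_N^\pi\|\le H\eta$ and $\|P_N^\pi-P_N^{\pi^\circ}\|\le2\eta$. The resolvent identity gives $\|(I-\gamma P_N^\pi)^{-1}-(I-\gamma P_N^{\pi^\circ})^{-1}\|\le2H^2\eta$. Now apply Lemma 1(a). ∎

**Lemma 5.** *For all $\gamma,\epsilon_R,\epsilon_T$ and $\rho\in(0,1]$, there is a finite $(\epsilon_R,\epsilon_T)$-model irrelevant instance with $\epsilon_{V^*}=0$ and the following property. If $N$ is admissible and either ${\rm TV}(\overline T,T)\le1-\rho$ or ${\rm TV}(T_\phi,\widetilde T)\le1-\rho$, then*
$$
c(N)\ge\frac{\rho^2}{144}(1+\gamma\epsilon_TH)(1+K).
$$

*Proof.* Write $\tau=\epsilon_T$, and fix an integer $n\ge4H/\rho$.

*Step 1: the instance.* Let
$$
\mathcal X_\phi=\{0,1\}\times\{1,\dots,n\},\qquad\mathcal S=\mathcal X_\phi\times(\mathcal X_\phi\cup\{\bot\}),\qquad\phi(x,u)=x,
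$$
with $\mathcal A=\{0,1\}$ and $\pi_\phi\equiv1$. Let $b(x)$ be the first coordinate of $x$, and let $U_b$ be uniform on $\{b\}\times\{1,\dots,n\}$. The reward at $(x,u)$ is $(b(x)+a+\epsilon_R\mathbf 1\{u\ne\bot\})/3$. The transitions are as follows.

- If $u\ne\bot$ and $a=1$, the next state is $(x',u)$, where $x'\sim(1-\tau)U_{b(x)}+\frac\tau2U_1+\frac\tau2\mathbf 1_u$ and $\mathbf 1_u$ is the point mass at $u$.
- Otherwise the next state is $(x',\bot)$, where $x'\sim(1-\tau)U_{b(x)}+\tau U_0$.

All rows from one cell share the component $(1-\tau)U_{b(x)}$, so $\phi$ is $(\epsilon_R,\tau)$-model irrelevant.

*Step 2: every cell contains a state where mistakes are costly in $M$.* At $(x,\bot)$, action 0 has gap $1/3$. At $(x,u)$ with $u\ne\bot$, compare the trajectories that start with actions 1 and 0 and then follow $\pi^\circ$. Couple them so that the branches of total probability $\tau$ occur at the same times. Before the first such branch, their $b$-coordinates agree. At any later time, the second trajectory has $b=0$, and the first has $b=1$ with conditional probability at least $1/2$. Therefore
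$$
\begin{aligned}
3g_M((x,u),0)&\ge1+\gamma H\epsilon_R+\tfrac12\sum_{t\ge0}\gamma^t\bigl(1-(1-\tau)^t\bigr)
=1+\gamma H\epsilon_R+\frac{\gamma\tau H^2}{2(1+\gamma\tau H)}\\
&\ge\tfrac12(1+H\epsilon_R)+\tfrac14\min\{H,\gamma\tau H^2\}\ \ge\ \tfrac14(1+K).
\end{aligned}
$$
In particular, $\pi^\circ$ is optimal.

For $y\in\mathcal X_\phi$, let $h_y=(y,y)$. Started at $h_y$, the policy $\pi^\circ$ is at $h_y$ with probability at least $\tau/2$ at each time $t\ge1$. Its expected discounted number of visits is thus at least $(1+\gamma\tau H)/2$. Let $\pi_{y,p}$ deviate with probability $p$ at $h_y$ only. Lemma 4 gives
$$
E_M(\pi_{y,p})\ge\frac p{24}(1+K)(1+\gamma\tau H)-O(p^2).\tag{7}
$$

*Step 3: many cells have small gaps in $N$.* Let $P(x,y)=T_\phi(y\mid x,1)$. Under either hypothesis, each row of $P$ is within total variation $1-\rho$ of a distribution with entries at most $1/n$. In the first case, use the next-cell distribution of $(x,\bot)$. In the second, use the row of $\widetilde T$, noting that the average of $\mathbf 1_u$ over $u\in\mathcal X_\phi$ is uniform. Taking entrywise minima, we can write
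$$
P=B+C,\qquad B\ge0,\qquad0\le C(x,y)\le1/n,\qquad\sum_yC(x,y)\ge\rho .
$$

Let $v$ and $z$ be as in the proof of Lemma 3. The Bellman equation at $z$ implies
$$
\sum_yP(z,y)\,\gamma(v(y)-v(z))\le(1-\gamma)v(z)\le1.
$$
Put $Y=\{y:\gamma(v(y)-v(z))\le2/\rho\}$. Markov's inequality gives $P(z,Y^c)\le\rho/2$. Hence $C(z,Y)\ge\rho/2$, and $|Y|\ge\rho n/2\ge2H$. By (6), every $y\in Y$ satisfies
$$
g_N(h_y)\le(1-\gamma)v(y)+2/\rho\le3/\rho.
$$

*Step 4: one of these cells is rarely revisited in $N$.* Let $G=(I-\gamma P)^{-1}$ and $F=(I-\gamma B)^{-1}$. These matrices are nonnegative, their row sums are at most $H$ and $1/\rho$ respectively, and $G=F+\gamma FCG$. Moreover,
$$
\operatorname{tr}(FCG)=\sum_{x,y}C(x,y)\,(GF)(y,x)\le\frac1n\cdot2n\cdot\frac H\rho=\frac{2H}\rho .
$$
Some $y\in Y$ therefore has $(FCG)(y,y)\le1/\rho$, and so $G(y,y)\le2/\rho$.

Stopping at the first visit to $y$ shows that $G(x,y)\le G(y,y)$ for all $x$. From any state of $N$, the expected discounted number of visits of $\pi^\circ$ to $h_y$ is thus at most $2/\rho$. Lemma 4 gives $E_N(\pi_{y,p})\le6p/\rho^2+O(p^2)$. Compare this with (7) and let $p\to0$. ∎

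**Proof of Theorem 3.** For the lower bound, use either the instance of Theorem 1 with $D=H$, or that of Lemma 5 with $\epsilon_R=\epsilon_T=1$, whichever gives more.

For the upper bound, put $\sigma=\max\{\rho,1-\gamma\}$, so that $\sigma^2H^2\le H+\rho^2H^2$. If $\sigma>1/10$, lift $T_\phi=\widetilde T$ uniformly and use the reward $\mathbf 1\{a=\pi_\phi(x)\}$. All non-target gaps equal 1, and Proposition 1 gives $c(N)\le H^2\le100\sigma^2H^2$. Assume from now on that $\sigma\le1/10$.

*The abstract MDP.* Let $z$ be a cell of smallest cardinality. The target action pays $1/2$ at $z$ and 1 elsewhere, and other actions pay 0. Let $y(x,a)=x$ if $a=\pi_\phi(x)$, and $y(x,a)=z$ otherwise. Set
$$
T_\phi(\cdot\mid x,a)=\sigma\widetilde T(\cdot\mid x,a)+4\sigma\mathbf 1_z+(1-5\sigma)\mathbf 1_{y(x,a)} .
$$
Then ${\rm TV}(T_\phi,\widetilde T)\le1-\sigma\le1-\rho$.

Let $v$ be the value of $\pi_\phi$, and let $u=v-v(z)$. All rows share mass $4\sigma$ at $z$, so the span ${\rm sp}(v)=\max v-\min v$ satisfies ${\rm sp}(v)\le\frac12+(1-4\sigma)\,{\rm sp}(v)$. Hence ${\rm sp}(v)\le1/(8\sigma)$. In the identity
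$$
Q^{\pi_\phi}(x,a)=R_\phi(x,a)+\gamma v(z)+\gamma\sigma(\widetilde Tu)(x,a)+\gamma(1-5\sigma)\,u(y(x,a)),
$$
the third term therefore varies by at most $1/8$ over all $(x,a)$.

For $x\ne z$, it follows that $u(x)\ge\frac38+\gamma(1-5\sigma)u(x)$. Since $1-\gamma(1-5\sigma)\le6\sigma$, we get $u(x)\ge1/(16\sigma)$. The same identity shows that non-target gaps are at least $3/8$ at $z$, and at least $\gamma(1-5\sigma)u(x)\ge1/(36\sigma)$ at $x\ne z$. So $\pi_\phi$ is optimal.

*The lifting.* Give every state a label in $\mathcal S_z$, so that each state of $\mathcal S_z$ is its own label and every label occurs in every cell. This is possible because $\mathcal S_z$ is a smallest cell. If the abstract state does not change, the ground state stays fixed. Otherwise it moves to a state of the new cell with the same label. This defines an admissible $N$.

*The transfer bound.* Fix $\pi$ and $s$, and write $p=p(s)$. If $s\notin\mathcal S_z$, Lemma 1(a) and $e_N^\pi\ge0$ give
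$$
e_N^\pi(s)\ge\frac p{36\sigma}+\gamma(1-p)(1-5\sigma)\,e_N^\pi(s),
\qquad\text{so}\qquad e_N^\pi(s)\ge\frac{p}{36\sigma(p+6\sigma)} .
$$
By (2) and $\sigma H\ge1$, we have $q(p)(p+6\sigma)\le7\sigma Hp$. Hence $Hq(p)\le252\,\sigma^2H^2e_N^\pi(s)$.

If $s\in\mathcal S_z$, let $m_t$ be the probability that $\pi$, started at $s$, is at $s$ at time $t$. Labels are preserved, so every return to $\mathcal S_z$ is a return to $s$. Whatever actions are taken,
$$
m_{t+1}\ge(1-\sigma)m_t+4\sigma(1-m_t).
$$
By induction $m_t\ge4/5$, and so $e_N^\pi(s)\ge\frac45H\cdot\frac38p$. Hence $Hq(p)\le H^2p\le4H\,e_N^\pi(s)$.

Finally, Lemma 2 with $C=\emptyset$ gives
$$
E_M(\pi)\le\max_sHq(p(s))\le\max\{252\sigma^2H^2,\,4H\}\,E_N(\pi).\qquad∎
$$

**Proof of Theorem 4.** The lower bound is Lemma 5. For the upper bound, choose a representative $s_x$ in each cell, and put $T_\phi(x'\mid x,a)=T(\mathcal S_{x'}\mid s_x,a)$. To sample from $\overline T(\cdot\mid s,a)$, first draw $x'\sim T_\phi(\cdot\mid\phi(s),a)$. Then draw from $T(\cdot\mid s,a)$ conditioned on $\mathcal S_{x'}$, using $s_{x'}$ if that cell has probability zero. The distance between a row of $\overline T$ and the corresponding row of $T$ equals the distance between their cell marginals. Thus ${\rm TV}(\overline T,T)\le\epsilon_T$.

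Let $M'$ have kernel $\overline T$ and rewards $R'(s,a)=R(s_{\phi(s)},a)$. By the Bellman equations, $k=\|Q_M^{\pi^\circ}-Q_{M'}^{\pi^\circ}\|_\infty$ satisfies $k\le\epsilon_R+\gamma\epsilon_TH+\gamma k$. Also $k\le H$, so $k\le K$. It follows that $|g_M(s,a)-g_{M'}(s,a)|\le2K$.

Let $N$ have kernel $\overline T$ and rewards
$$
\overline R(s,a)=\frac{R'(s,a)+\lambda\mathbf 1\{a=\pi^\circ(s)\}}{1+\lambda}\in[0,1].
$$
These are within $\lambda/(1+\lambda)$ of $R'$, which is within $\epsilon_R$ of $R$. Note that $g_M(s,a)\ge V_M^{\pi^\circ}(s)-V_M^*(s)\ge-\epsilon_{V^*}$. For $a\ne\pi^\circ(s)$, we therefore have
$$
(1+\lambda)g_N(s,a)=g_{M'}(s,a)+\lambda\ge g_M(s,a)+\epsilon_{V^*}\ge\max\{g_M(s,a),0\}.
$$
So $N$ is admissible. By Lemma 1(a),
$$
e_M^\pi\le(1+\lambda)(I-\gamma P_M^\pi)^{-1}(I-\gamma P_N^\pi)e_N^\pi
=(1+\lambda)\bigl[e_N^\pi+\gamma(I-\gamma P_M^\pi)^{-1}(P_M^\pi-P_N^\pi)e_N^\pi\bigr].
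$$
Since $0\le e_N^\pi\le E_N(\pi)$, we have $|(P_M^\pi-P_N^\pi)e_N^\pi|\le\epsilon_TE_N(\pi)$. Hence $c(N)\le(1+\lambda)(1+\gamma\epsilon_TH)$. ∎

**Proof of Theorem 5.** Let $d=\mathbb E_{s\sim\mu_0}d_s^M$, and choose $z$ with $d(\mathcal S_z)\le1/X$. Let $\nu_0$ and $\nu_1$ be $d$ conditioned on $\mathcal S_z$ and on its complement. If $d(\mathcal S_z)=0$, let $\nu_0$ be any distribution on $\mathcal S_z$.

Let $N$ have the rewards of $\overline M_{z,r_*}$ and initial distribution $\overline\mu_0=(\nu_0+\nu_1)/2$. After a target action outside $\mathcal S_z$, the next state is drawn from $\nu_1$. In every other case it is drawn from $\nu_0$. The non-target gaps are $r_*$ on $\mathcal S_z$ and $H(1-\gamma r_*)=Hr_*$ elsewhere, so $N$ is admissible.

Put $\bar p_i=\mathbb E_{\nu_i}p$ and $\bar e_i=\mathbb E_{\nu_i}e_N^\pi$. Lemma 1(a) gives
$$
\bar e_0=r_*\bar p_0+\gamma\bar e_0,\qquad\bar e_1\ge Hr_*\bar p_1+\gamma(1-\bar p_1)\bar e_1 .
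$$
Since $r_*\ge1/2$, we obtain
$$
\epsilon_{\rm opt}\ge\frac{\bar e_0+\bar e_1}2\ge\frac H4\bigl(\bar p_0+q(\bar p_1)\bigr).
$$
In $M$, the integrand of Lemma 1(b) is at most $Hp(s')$. Together with (2), this gives
$$
\mathbb E_{\mu_0}e_M^\pi\le H\min\{1,H\,\mathbb E_dp\}\le H\Bigl(\frac HX\bar p_0+2q(\bar p_1)\Bigr)\le\max\{8,4H/X\}\,\epsilon_{\rm opt}.
$$
Adding $\epsilon_{V^*}$ proves the upper bound.

For the lower bound, take the instance of Theorem 1 with $D=H$, and let $\mu_0$ be uniform on the states $h_x$. Let $N$ be admissible, with any initial distribution. By Lemma 3, $g_N(h_x)\le1$ for some $x$. Deviating with probability $p$ at this $h_x$ only loses at most $Hp$ in $N$, and loses $Hq(p)/X$ on average in $M$. Letting $p\to0$ shows that the coefficient is at least $H/X$. Always deviating loses $H$ in $M$ and at most $H$ in $N$, so the coefficient is also at least 1. ∎
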